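\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An isometry approach to the existence of\\ randomized trial measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time marginal structural models rest on a theorem of R{\o}ysland:
if the treatment and censoring intensities are close to their marginal
versions, then the stabilized weights form a square-integrable martingale that
turns an observational study into a randomized trial. We give a short proof
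from the $L^2$-isometry for counting process integrals. The weight satisfies a
linear equation along each path. Squaring this equation shows that the weight
is a square-integrable martingale, and multiplying it by an arbitrary integral
gives the dynamics of the trial. Neither Girsanov's theorem nor a criterion for
exponential martingales is needed, and both steps produce true martingales
directly. We also correct a sign in the published formula for the weights.
\end{abstract}

\section{Introduction}

Think of a patient whose doctor decides when to start a treatment by looking at
the patient's health. The same health record may predict death, and also
drop-out from the study. A comparison of treated and untreated patients is then
confounded. Marginal structural models \cite{Robins} deal with this by giving
each patient a weight, chosen so that the weighted population behaves as if
treatment and censoring had been assigned without regard to health.

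In continuous time it is not obvious that such weights define a probability
measure at all, or that they leave the dynamics of the disease intact. The main
theorem of R{\o}ysland \cite{Roysland}, Theorem~2, gives conditions under which
they do. Its proof combines three general results. The Dol\'eans-Dade formula
identifies the weight as a stochastic exponential, a theorem of L\'epingle and
M\'emin \cite{Lepingle} makes it a square-integrable martingale, and Girsanov's
theorem describes the local martingales of the new measure.

Later work has widened the scope of the construction. Sokol and Hansen
\cite{Sokol} derived further criteria from \cite{Lepingle} for locally bounded
intensities and intensity ratios. R{\o}ysland \textit{et al.} \cite{Graphical}
used weights of the same form for graphical identification of causal effects,
referring to earlier criteria for the martingale property. The textbook
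treatment of changes of intensity is \cite{Bremaud}, Chapter~VI, where the
basic theorem assumes that the weight has mean one and concludes with local
martingales.

We will prove the whole theorem by applying one elementary identity twice. The
identity is the covariance formula for counting process integrals, which is
routinely used for variance calculations in event history analysis. It suffices
because the hypothesis of the theorem puts not only the weight, but also the
change in the compensators, in $L^2$ of the observational measure. The claim
that a process is a martingale in the trial then just says that certain random
variables are orthogonal to the weight.

Both computations have precedents. Bounding a second moment by stopping and
Gronwall's inequality is classical for stochastic differential equations; see,
for instance, Klebaner and Liptser \cite{Klebaner}, Proposition~4.1. In the
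proof of their Lemma~6.1 they compute the covariance of a stopped exponential
with its own driving martingale, in order to bound an entropy. They then turn
to Girsanov's theorem for the new dynamics. Our observation is that, in the
present setting, the same covariance with an arbitrary integrand already gives
these dynamics. Moving the terminal weight inside a time integral is a standard
step, also used in \cite{Bremaud}, Chapter~VI. The general idea that extra
integrability simplifies changes of measure appears in L\'eonard
\cite{Leonard}.

\section{Counting processes and their integrals}

We begin with notation and two standard facts. The proof in \cite{Roysland}
relies on both of them as well, and neither involves a change of measure.

\subsection{The observational measure}

Let $(\Omega,\F,P)$ be a probability space with a right-continuous filtration
$\{\F_t\}_{t\in[0,T]}$. Let $N^1,\ldots,N^n$ be adapted counting processes that
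start at $0$, have finitely many jumps and never jump together. We assume that
there are non-negative predictable intensities $\lambda^i$ such that each
\[
M^i_t:=N^i_t-\int_0^t\lambda^i_s\dd s
\]
is a square-integrable $P$-martingale. This covers the observational measures
of \cite{Roysland}; the Poisson reference measure used there is not needed in
the proof. We write $E$ for expectation under $P$ and ignore $P$-null sets.

\subsection{The isometry}

For a predictable process $a=(a^1,\ldots,a^n)$, let
\[
(a\cdot M)_t:=\sum_i\int_0^t a^i_s\dd M^i_s
\qquad\text{and}\qquad
\|a\|^2:=E\int_0^T\sum_i(a^i_s)^2\lambda^i_s\dd s .
\]
All integrals are pathwise Stieltjes integrals. Let $\HH$ be the set of
predictable $a$ with $\|a\|<\infty$.

\begin{lemma}\label{isometry}
Every bounded predictable process belongs to $\HH$. If $a,b\in\HH$, then
$a\cdot M$ is a square-integrable martingale with mean zero, and
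\[
E\bigl[(a\cdot M)_T\,(b\cdot M)_T\bigr]
=E\int_0^T\sum_i a^i_sb^i_s\lambda^i_s\dd s .
\]
\end{lemma}

This is textbook material; see \cite{Andersen}, Sections II.3 and II.4. For
completeness we recall how it follows from the basic property of intensities,
namely that $c\cdot M$ is a martingale whenever $c$ is predictable and
$E\int_0^T\sum_i|c^i_s|\lambda^i_s\dd s<\infty$; see \cite{Bremaud},
Chapter~II.

\begin{proof}
Let $a$ be predictable, and either bounded or in $\HH$. Put $X:=a\cdot M$ and
$c^i:=2X_-a^i+(a^i)^2$. Along each path,
$X_t^2=(c\cdot M)_t+\int_0^t\sum_i(a^i_s)^2\lambda^i_s\dd s$. Let
$\sigma_k:=T\wedge\inf\{t:|X_t|+\int_0^t\sum_i\lambda^i_s\dd s>k\}$. Up to
$\sigma_k$, both $|a^i|$ and $|c^i|$ are at most $(k+1)(1+(a^i)^2)$. Hence $X$
and $c\cdot M$, stopped at $\sigma_k$, are martingales, and
\[
E[X_{\sigma_k}^2]=E\int_0^{\sigma_k}\sum_i(a^i_s)^2\lambda^i_s\dd s
\ \uparrow\ \|a\|^2 .
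\]
For $X=M^i$ the left side is at most $E[(M^i_T)^2]$, so
$E\int_0^T\lambda^i_s\dd s<\infty$. This is the first claim. For $a\in\HH$, the
$L^2$-bounded martingale $\{X_{\sigma_k}\}_k$ converges to $X_T$ in $L^2$. Thus
$X_t=E[X_T|\F_t]$ and $E[X_T^2]=\|a\|^2$, and polarization gives the formula.
\end{proof}

\subsection{Marginal intensities}\label{innovation}

Suppose that $N^i$ is adapted to a smaller filtration $\{\G_t\}_t$. The
innovation theorem states that $N^i$ has a non-negative $\G_t$-predictable
intensity with respect to this filtration, and that for almost every $s$ this
intensity equals $E[\lambda^i_s|\G_{s-}]$ $P$-a.s.; see \cite{Andersen},
Section II.4.2. We will only use this to rewrite the hypothesis of the theorem.

\section{The study and the hypothetical trial}

The definitions in this section are those of \cite{Roysland}.

\subsection{The patient}

We split $N$ as $(N^A,N^C,N^D,N^L)$. The first three components are univariate,
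and their first jumps mark the start of treatment, censoring and the event of
interest. The possibly multivariate component $N^L$ drives the health
measurements. If $T_D$ is the time of the first jump of $N^D$, the event and
health processes are
\[
D_t:=\int_0^tI(s\le T_D)\dd N^D_s
\qquad\text{and}\qquad
L_t:=L_0+\int_0^tH^L_s\dd N^L_s .
\]
Here $L_0$ is bounded and $\F_0$-measurable, and $H^L$ is a bounded predictable
matrix-valued process. Superscripts on a filtration indicate the counting
processes that generate it, so $\F^{A,D}_t$ is the history of $N^A$ and $N^D$.

\subsection{Local independence and randomization}

A process $X$ is \textit{locally independent} of $Y$ given $Z$ if
$N^X_t-\int_0^t\mu_s\dd s$ is a local $\F^{X,Y,Z}_t$-martingale for some
$\F^{X,Z}_t$-predictable process $\mu$.

\begin{definition}\label{trial}
A probability measure $\tilde P$ on $(\Omega,\F)$ is a \textit{randomized trial
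measure} if:
\begin{enumerate}
\item[(1)] $\tilde P=P$ on $\F_0$, and $M^D$ and the components of $M^L$ are
local $\tilde P$-martingales with respect to $\{\F_t\}_t$;
\item[(2)] under $\tilde P$, censoring is locally independent of health, given
treatment and the event;
\item[(3)] under $\tilde P$, treatment is locally independent of health and
censoring, given the event.
\end{enumerate}
\end{definition}

\section{Construction of the randomized trial measure}

We now specify the intensities that the trial should have. Let
$\tilde\lambda^A$ be the $P$-intensity of $N^A$ for the filtration
$\{\F^{A,D}_t\}_t$, and $\tilde\lambda^C$ that of $N^C$ for
$\{\F^{A,C,D}_t\}_t$. For all other components, let
$\tilde\lambda^i:=\lambda^i$. We put
\[
\tilde M^i_t:=N^i_t-\int_0^t\tilde\lambda^i_s\dd s
\]
and define the weight
\begin{equation}\label{weight}
R_t:=\prod_{i\in\{A,C\}}\Biggl\{
\exp\biggl(\int_0^t(\lambda^i_s-\tilde\lambda^i_s)\dd s\biggr)
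\prod_{s\le t}\biggl(\frac{\tilde\lambda^i_s}{\lambda^i_s}\biggr)^{\Delta N^i_s}
\Biggr\},
\end{equation}
where a ratio with denominator $0$ is read as $1$. The sign in the exponent is
discussed in Remark~\ref{sign}. The following is Theorem~2 of \cite{Roysland},
with a moment bound and a larger class of martingales added to the conclusion.

\begin{theorem}\label{main}
Assume that, for some positive constants $\theta_1$ and $\theta_2$,
\begin{equation}\label{hyp}
\bigl|E[\lambda^A_s|\F^{A,D}_{s-}]-\lambda^A_s\bigr|\le\theta_1\sqrt{\lambda^A_s}
\quad\text{and}\quad
\bigl|E[\lambda^C_s|\F^{A,C,D}_{s-}]-\lambda^C_s\bigr|\le\theta_2\sqrt{\lambda^C_s}
\end{equation}
for almost every $s$, $P$-a.s. Let $\theta:=\theta_1^2+\theta_2^2$. Then, with
respect to $\{\F_t\}_t$:
\begin{enumerate}
\item[(a)] $R$ is a square-integrable $P$-martingale with
$E[R_t^2]\le e^{\theta t}$, and $\mathrm d\tilde P:=R_T\dd P$ is a probability
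measure.
\item[(b)] $a\cdot\tilde M$ is a $\tilde P$-martingale for every $a\in\HH$.
\item[(c)] $\tilde P$ is a randomized trial measure, and
\[
L_t-\int_0^tH^L_s\lambda^L_s\dd s
\qquad\text{and}\qquad
D_t-\int_0^t\lambda^D_sI(s\le T_D)\dd s
\]
are $\tilde P$-martingales.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g^i:=\tilde\lambda^i/\lambda^i-1$. By Section~\ref{innovation}, the
conditional expectations in \eqref{hyp} are $\tilde\lambda^A_s$ and
$\tilde\lambda^C_s$. In particular, $\tilde\lambda^i$ vanishes a.e.\ where
$\lambda^i$ does, and
\begin{equation}\label{g}
g^i\lambda^i=\tilde\lambda^i-\lambda^i,
\qquad
\sum_i(g^i)^2\lambda^i\le\theta,
\qquad \mathrm ds\otimes P\text{-a.e.}
\end{equation}
A jump of $N^i$ multiplies $R$ by $1+g^i$. Between jumps, $R$ is absolutely
continuous with derivative $-R\sum_ig^i\lambda^i$. Adding up these changes
gives
\begin{equation}\label{linear}
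R=1+(R_-g)\cdot M .
\end{equation}

(a) We square \eqref{linear}. Fix $k\ge1$, and let $\tau:=\inf\{t:R_t>k\}$,
with $\inf\emptyset=\infty$, and $u(t):=E[R_t^2I(t<\tau)]\le k^2$. We have
$R_{t\wedge\tau}=1+(b\cdot M)_T$ for $b_s:=I(s\le t\wedge\tau)R_{s-}g_s$. Since
$R_{s-}=R_s$ for all but finitely many $s$, \eqref{g} gives
$\|b\|^2\le\theta\int_0^tu(s)\dd s<\infty$. By Lemma~\ref{isometry},
\[
u(t)\le E[R_{t\wedge\tau}^2]=1+\|b\|^2\le1+\theta\int_0^tu(s)\dd s ,
\]
so $u(t)\le e^{\theta t}$ by Gronwall's inequality. Each path of $R$ is bounded,
so monotone convergence as $k\to\infty$ yields $E[R_t^2]\le e^{\theta t}$.
Hence $R_-g\in\HH$, and $R$ is a square-integrable martingale by
\eqref{linear}. As $R\ge0$ and $R_0=1$, the measure $\tilde P$ is a probability
measure that agrees with $P$ on $\F_0$.

(b) We multiply \eqref{linear} by $a\cdot M$. Put $v:=\sum_ia^ig^i\lambda^i$.
By \eqref{g} and the Cauchy--Schwarz inequality,
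\[
(a\cdot\tilde M)_t=(a\cdot M)_t-\int_0^tv_s\dd s
\qquad\text{and}\qquad
E\int_0^Tv_s^2\dd s\le\theta\|a\|^2 .
\]
Thus $(a\cdot\tilde M)_t\in L^2(P)\subset L^1(\tilde P)$, and both $R_sv_s$ and
$R_Tv_s$ are $\mathrm ds\otimes P$-integrable. Now
\[
E\bigl[R_T\,(a\cdot M)_T\bigr]
=E\int_0^TR_sv_s\dd s
=E\biggl[R_T\int_0^Tv_s\dd s\biggr].
\]
The first equality is Lemma~\ref{isometry} with $b=R_-g$. The second follows
from Fubini's theorem and $R_s=E[R_T|\F_s]$. Therefore
\begin{equation}\label{orthogonal}
E_{\tilde P}\bigl[(a\cdot\tilde M)_T\bigr]=0\qquad\text{for every }a\in\HH .
\end{equation}
If $r<t$ and $B\in\F_r$, then $I_BI(r<s\le t)a_s$ also defines an element of
$\HH$. For this integrand, \eqref{orthogonal} reads
$E_{\tilde P}[I_B\{(a\cdot\tilde M)_t-(a\cdot\tilde M)_r\}]=0$, which is the
martingale property.

(c) We choose bounded integrands in (b). The rows of $H^L$, placed in the
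$L$-coordinates, and $I(s\le T_D)$, placed in the $D$-coordinate, give the two
displayed martingales. The unit vectors show that every $\tilde M^i$ is a
$\tilde P$-martingale. Since $\tilde M^D=M^D$ and $\tilde M^L=M^L$, this proves
(1) in Definition~\ref{trial}. The martingales $\tilde M^C$ and $\tilde M^A$
are adapted to $\{\F^{A,C,D,L}_t\}_t$, so they are martingales for that
filtration too. Since $\tilde\lambda^C$ is $\F^{A,C,D}_t$-predictable and
$\tilde\lambda^A$ is $\F^{A,D}_t$-predictable, this proves (2) and (3).
\end{proof}

\begin{remark}\label{sign}
Formula (4.3) of \cite{Roysland} has $\tilde\lambda^i-\lambda^i$ in the
exponents. This is a misprint. The proof given there works with the solution of
\eqref{linear}, which is \eqref{weight}, and the correct sign appears in
\cite{Graphical}, equation~(7).

The statement is false with the printed sign. To see this, let $N^L$ be
univariate, let $\lambda^A_t=1+I(N^L_{t-}>0)$, and let the other intensities be
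$1$. Then $P$ is equivalent to the measure under which the components are
independent Poisson processes, so $1<\tilde\lambda^A<2$ a.e. Also
$\tilde\lambda^C=1$, so \eqref{hyp} holds with $\theta_1=\theta_2=1$. The
printed expression is $R_te^{2V_t}$, where
$V_t:=\int_0^t(\tilde\lambda^A_s-\lambda^A_s)\dd s$. For $0<r<t$ we have
$V_t<V_r$ on the event $\{N^L_r>0\}$, which has positive probability. Since
$R>0$, it follows that $E[R_te^{2V_t}|\F_r]<R_re^{2V_r}$ on this event.
\end{remark}

\begin{remark}
The hypothesis entered only through \eqref{g}. The proof therefore applies to
any non-negative $\F^{A,D}_t$-predictable treatment strategy and
$\F^{A,C,D}_t$-predictable censoring strategy that satisfy \eqref{g}. In this
generality the moment bound is sharp: if $\sum_i(g^i)^2\lambda^i=\theta$, then
Lemma~\ref{isometry} gives $E[R_t^2]=1+\theta\int_0^tE[R_s^2]\dd s$, so
$E[R_t^2]=e^{\theta t}$. The intensities and their ratios need not be locally
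bounded. The weight may also reach zero, since we never divide by it.
\end{remark}

\section{Concluding remarks}

The usual route to a result like Theorem~\ref{main} has four stages. One shows
that the weight is a local martingale, upgrades it by an integrability
criterion, obtains local $\tilde P$-martingales from a change of measure
theorem, and upgrades these in turn. The last stage is left implicit in
\cite{Roysland}. Here these stages are replaced by two evaluations of an inner
product in $L^2(P)$. We never stop a process or compute a compensator under
$\tilde P$, and no uniform integrability criterion or maximal inequality is
used.

The proof also explains the square root in \eqref{hyp}. It is what makes the
variance of the weight grow at a rate of at most $\theta E[R_t^2]$, and it is
what keeps the drift $v$ square-integrable. This has a practical reading. If
$Z$ is a random variable with $|Z|\le1$, then the average of $R_TZ$ over $m$
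independent patients is an unbiased estimator of $E_{\tilde P}[Z]$ with
variance at most $e^{\theta T}/m$. This concerns the true weights. Estimating
them is a separate problem, and a causal reading of $\tilde P$ still requires
that there are no unmeasured confounders.

\end{document}
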